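# The cost of certifying near-optimality in robust submodular maximization under matroid constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of function calls needed to maximize the minimum of $k$ monotone submodular functions over a matroid with $n$ elements and rank $r$, when the output may be a union of $\ell$ feasible sets. Up to logarithmic factors, we determine four quantities: the cost of finding a near-optimal solution, the length of the shortest proof of near-optimality, the cost of finding such a proof, and the deterministic cost. For polylogarithmic $\ell$, finding takes $\tilde\Theta(n+k)$ calls, certifying takes $\tilde\Theta(k+n\min\{k,r\})$, and deterministic algorithms take $\tilde\Theta(nk)$. For larger $\ell$, all four quantities can differ by polynomial factors, and certificates can shrink quadratically in $\ell$. We also give a certifying algorithm that uses as many feasible sets as the extended threshold greedy algorithm, but $\tilde O(k+nr)$ calls in place of $\tilde O(nk)$.

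## 1 Introduction

Submodular functions are a standard model for choosing a few informative items from a large collection. For a set function $g:2^V\to\mathbb R_+$, write $g_A(B):=g(A\cup B)-g(A)$ and $g_A(e):=g_A(\{e\})$. The function is *monotone* if these marginals are non-negative, and *submodular* if $g_A(e)\ge g_B(e)$ whenever $A\subseteq B$ and $e\notin B$. When the objective is uncertain, one looks for a set that is good for several such functions at once. Pokutta, Singh and Torrico (2018) made two observations about this robust problem. First, they could save function calls by allowing more elements in the output. Second, the expensive part of their computations was proving that a solution is nearly optimal. We ask whether these are properties of the problem itself. *How many function values does a proof of near-optimality require, and how does this number fall when more elements are allowed?*

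We contribute (a) algorithms that convert extra elements into fewer calls, for every matroid, (b) lower bounds that match them up to logarithmic factors, and hence (c) a proof that certification is polynomially harder than optimization.

### 1.1 Problem Formulation

Let $f_1,\dots,f_k:2^V\to\mathbb R_+$ be monotone and submodular, with $|V|=n$. Let $\mathcal M=(V,\mathcal I)$ be a loopless matroid of rank at most $r$, and put
$$\mathrm{OPT}:=\max_{I\in\mathcal I}\min_{i\in[k]}f_i(I).$$
The *violation ratio* $\nu(S)$ is the least number of independent sets that cover $S$. Fix $0<\epsilon\le 1/2$ and an integer $1\le\ell\le n/2$. A *solution* is a set $S$ with
$$\nu(S)\le\ell\qquad\text{and}\qquad \min_i f_i(S)\ge(1-\epsilon)\,\mathrm{OPT}.$$

A *call* evaluates one function $f_i$ on one set, feasible or not. Independence tests are not counted. To start a binary search, we assume that the nonzero values of the input lie in a known interval $[1,W]$, where $W\ge 2n$. The notation $\tilde O$ hides polynomials in $\Lambda:=\log(nk/\epsilon)+\log\log W$.

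A *certificate* is a set $S$ together with a list of calls, such that $S$ is a solution for every tuple of non-negative monotone submodular functions that gives the same answers. Its *length* is the number of calls. This definition places no restriction on the form of the proof. A *certifying algorithm* is a randomized algorithm whose output and calls always form a certificate. In particular, it never errs.

### 1.2 Related Work

Krause et al. (2008) introduced the bi-criteria approach for cardinality constraints, and Anari et al. (2017) extended it to matroids. For fixed $0<\delta<1$, the extended threshold greedy algorithm of Pokutta et al. (2018) uses $\tilde O(nk)$ calls and
$$\ell_\delta:=\Big\lceil \log\tfrac{2k}{\epsilon}\big/\log(2-\delta)\Big\rceil$$
feasible sets. Feldman and Kuhnle (2025) study the best violation ratio for one function. Terao (2026) obtains a $(1-1/e-\epsilon)$-approximation over a matroid with nearly linearly many evaluations. Iterating his algorithm improves the constant in $\ell_\delta$, still with $\tilde O(nk)$ calls.

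We know of no earlier worst-case bound below $nk$. The multi-objective algorithm of Spaeh and Miyauchi (2025) has a larger bound. The worst-case sampling methods for sums of submodular functions (Rafiey and Yoshida, 2022; Schwartzman, 2024) spend at least $nk$ calls on preprocessing. Nearly linear lower bounds are known for one function without violation (Li et al., 2022; Peng and Rubinstein, 2025). The work closest in spirit is that of Indyk et al. (2018), who study set cover in sublinear time with adjacency-list access.

Several of our tools are borrowed. Adding random elements to sparsify the instance is the set sampling used by Indyk et al. Sampling $\tilde O(r)$ objectives follows Clarkson (1995), and sampling entries according to their magnitude follows Koufogiannakis and Young (2014). Raising many coordinates multiplicatively is familiar from parallel algorithms (Young, 2001; see also Chekuri and Quanrud, 2019). Our certificates rest on the marginal-value bound of Nemhauser, Wolsey and Fisher (1978).

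### 1.3 Our Results and Contributions

Our main subroutine finds a set after which all marginals are small, while reading few of them. Let $P$ be the matroid polytope, and let $x^0$ maximize $\sum_e\ln x_e$ over $P$. For $z\ge0$, the set $\mathrm{Sample}(z)$ contains each $e$ independently with probability $\min\{1,z_e\}$.

> **Algorithm 1** (Capacitated Doubling)
>
> **Input:** monotone submodular $\phi_1,\dots,\phi_k:2^V\to[0,1]$ with average $g$, and integers $1\le b,\mu\le16n$.
>
> **Output:** a set $R\subseteq V$.
>
> 1. Set $L\leftarrow42\mu$, $H\leftarrow\lceil\log_2n\rceil+1$ and $\tau\leftarrow\lceil2H\ln(Hn\mu)\rceil$.
> 2. Set $x\leftarrow x^0$ and $R\leftarrow\mathrm{Sample}(bx^0)$.
> 3. Repeat $\tau$ times:
>    - compute estimates $\hat g_e$ of the marginals $g_R(e)$ by Lemma 5;
>    - let $z$ maximize $\hat g\cdot z$ subject to $z\le x$ and $z\in L\cdot P$;
>    - set $x\leftarrow x+z$ and $R\leftarrow R\cup\mathrm{Sample}(z)$.

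**Proposition 1.** *Algorithm 1 makes $\tilde O(k+\mu n/b)$ calls in expectation, and $\mathbb E\sum_ex^0_e\,g_R(e)\le1/b$. For an absolute constant $C$, with probability at least $1/2$,*
$$\nu(R)\le C(b+\mu)\log^3n\qquad\text{and}\qquad\max_{I\in\mathcal I}\sum_{e\in I}g_R(e)\le\frac1\mu.\tag{1}$$

We use Algorithm 1 inside a binary search on OPT. To find a solution, a constant $\mu$ is enough. A larger $\mu$ costs more calls but shortens the certificate: under (1), about $k/\mu$ objectives suffice to refute a guess, at $\tilde O(n/b)$ calls each. Taking $\mu\approx b$ minimizes the length of the certificate. Taking $\mu\approx\min\{b,\sqrt k\}$ minimizes the total work. Together with sampling $\tilde O(r)$ objectives when the rank is small, these choices turn out to be optimal.

**Theorem 1.** *Let $N:=n/\ell$ and $\bar r:=\min\{r,N\}$. There is $\ell_0=O(\log^3n\,\log^2(k/\epsilon))$ such that, for $\ell\ge\ell_0$, the worst-case numbers of calls are as follows, up to factors polynomial in $\Lambda$.*

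| | Task | Calls |
|---|---|---|
| (a) | Finding a solution with probability $2/3$ | $k+N$ |
| (b) | Shortest certificate | $k+N\min\{\bar r,\lceil k/\ell\rceil\}$ |
| (c) | Certifying algorithm, in expectation | $k+N\min\{\bar r,\sqrt k+k/\ell\}$ |
| (d) | Deterministic algorithm | $kN$ |

*The lower bounds lose only absolute constants. They hold for every $1\le\ell\le n/2$, already for cardinality constraints.*

For example, if $\ell=n^{0.3}$, $k=n^{0.4}$ and $r\ge n^{0.2}$, the four quantities are $n^{0.7}$, $n^{0.8}$, $n^{0.9}$ and $n^{1.1}$. If $\ell=\ell_0$, then even an algorithm that is handed a solution and its shortest certificate may need $\tilde\Omega(n\min\{k,r\})$ calls to read that certificate. A solution can be found from scratch with $\tilde O(n+k)$ calls.

The certifying bound does not require any more feasible sets than the extended threshold greedy algorithm uses.

**Theorem 2.** *For fixed $0<\delta<1$, there is a certifying algorithm with violation ratio at most $\ell_\delta$ that makes $\tilde O(k+n\min\{k,r\})$ calls in expectation. Moreover, rows (b), (c) and (d) of Theorem 1 hold for all $\ell\ge\ell_\delta$.*

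In particular, the call count of the extended threshold greedy algorithm is optimal among deterministic algorithms up to logarithms. When $k\gg r$, randomization improves it without introducing any error.

All our algorithms run in expected polynomial time. The upper bound in row (a) is proved only for $\ell\ge\ell_0$. We have not optimized the logarithmic factors, and we report no experiments. Section 2 gives the hard instances, and the upper bounds are proved in the Appendix.

## 2 Hard Instances and Lower Bounds

All matroids in this section are uniform. In rank $\rho$, a solution therefore has at most $\rho\ell$ elements. For a vector $w$, write $w(T):=\sum_{e\in T}w_e$.

**One hidden element: row (a).** Take rank one, and draw $h\in V$ and $j\in[k]$ uniformly and independently. Consider two pairs of instances.

- In the first reference instance, every objective is $\min\{1,|T|\}$. The planted instance replaces $f_j$ by $\mathbf 1[h\in T]$.
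- In the second reference instance, every objective is $\min\{3\ell,|T|\}$. The planted instance replaces every objective by $\min\{3\ell,|T|+3\ell\,\mathbf 1[h\in T]\}$.

In both cases, a solution of the planted instance must contain $h$. A fixed list of $Q$ calls distinguishes the planted instance from the reference with probability at most $Q/k$ in the first case, and at most $3\ell Q/n$ in the second. A fixed set of size at most $\ell$ contains $h$ with probability at most $1/2$.

Apply this to the run of an algorithm on the reference instance, with its coins fixed. Success probability $2/3$ then requires $Q\ge k/6$ and $Q\ge N/18$, respectively. The same argument applies to a certificate of the reference instance. Thus $\Omega(k+N)$ is a lower bound in all four rows.

**Many hidden elements: row (b).** Let $\rho=2s\ge4$ be an even integer with $\rho\le\min\{r,N/48\}$, and put $D:=3\rho\ell$. Given *needles* $h_1,\dots,h_k\in V$, take rank $\rho$ and
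$$f_i(T):=\min\{D,\ |T|+D\,\mathbf 1[h_i\in T]\}.\tag{2}$$
The next lemma shows that a few exact values of $|T|$ rarely rule out a large weight on a random set.

**Lemma 1.** *Fix $T_1,\dots,T_q\subseteq V$, and let $O$ be the set formed by $s$ independent uniform draws from $V$. With probability at least $1-96q/N$, there is $w\in\mathbb R_+^V$ such that $w(O)\ge D$ and $w(T_j)=|T_j|$ for all $j$.*

*Proof.* Assume $q\ge1$, the case $q=0$ being trivial. Let $\mathcal L$ be the span of the vectors $\mathbf 1_{T_j}$, and define
$$\Phi(U):=\min\{v(V):v\in\mathcal L,\ v\ge\mathbf 1_U\}\in[0,\infty].$$
By linear programming duality, $\Phi(U)$ is the supremum of $w(U)$ over all $w\ge0$ with $w(T_j)=|T_j|$ for every $j$. It therefore suffices to bound $p:=\Pr[\Phi(O)\le D]$.

Let $t:=\lceil2q/s\rceil$, and let $U$ be the union of $t$ independent copies of $O$. Since $\Phi$ is subadditive,
$$p^t\le\Pr[\Phi(U)\le tD].$$
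We bound the right side by sample compression, as in Calafiore and Campi (2006).

When $\Phi(U)<\infty$, let $v^U$ be the feasible vector that minimizes $(v(V),v_1,\dots,v_n)$ lexicographically. The non-negative vectors of $\mathcal L$ that strictly precede $v^U$ in this order form a convex set $K$. This set is disjoint from the intersection of the sets $\{v\in\mathcal L:v_e\ge1\}$, $e\in U$, which all contain $v^U$. Since $\dim\mathcal L\le q$, Helly's theorem shows that $K$ is disjoint from the intersection of at most $q$ of them. Hence some $q$ of the $ts$ draws form a set $U'$ with $v^{U'}=v^U$.

Fix the positions of these $q$ draws and condition on their values. If $v^{U'}(V)\le tD$, then at most $tD$ coordinates of $v^{U'}$ are at least $1$. The other $ts-q\ge ts/2$ draws must all land among these coordinates. If $tD\le n$, a union bound over positions gives $p^t\le2^{ts}(tD/n)^{ts/2}$. Hence, in every case,
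$$p\le\min\{1,4tD/n\}^{s/2}.$$

If $2q\ge s$, then $t\le4q/s$, so $p\le4tD/n\le96q/N$. Otherwise $t=1$ and $4D/n=24s/N\le1/4$, so $p\le(24s/N)\,4^{1-s/2}\le96/N$. ∎

**Proposition 2.** *Let $Q_0:=\rho N/192$, which is at least $4$. If a certificate for instance (2) has length at most $Q_0-1$, then its set $S$ contains every needle.*

*Proof.* Suppose $h_j\notin S$, so that $f_j(S)\le D/3$. Add the call $f_j(S)$ to the list. Apply Lemma 1 to the calls of each objective, with one common random set $O$. The expected number of objectives for which the conclusion fails is at most $96Q_0/N=s$. Fix an $O$ for which at most $s$ objectives fail.

Leave the failing objectives unchanged. In each of the others, replace $|T|$ in (2) by the function $w(T)$ that the lemma gives for that objective. The new functions are monotone and submodular, and they give the same answers.

The set $O$, together with the needles of the failing objectives, has at most $2s=\rho$ elements. It has value $D$ for every new objective. Thus the new optimum is $D$, while $S$ has value at most $D/3$. This contradicts the definition of a certificate. ∎

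Let $\rho$ be the largest even integer not exceeding $\min\{r,N/48,k/(2\ell)\}$. If $\rho<4$, row (b) follows from the bound $\Omega(k+N)$. Otherwise, choose the needles so that more than $\rho\ell$ of them are distinct. No solution contains them all, so every certificate has length $\Omega(\rho N)$.

**Finding a certificate: row (c).** Given row (b), it remains to prove the bound $\Omega(N\min\{\bar r,\sqrt k\})$. Let $\rho$ be the largest even integer not exceeding $\min\{r,N/48,\sqrt k\}$. As before, we may assume $\rho\ge4$. Then
$$Q_0=\frac{\rho^2n}{64D}\le\frac{kn}{64D}.$$
Draw the needles independently and uniformly, fix the coins of a certifying algorithm, and follow it for at most $Q_0$ calls.

A call $f_i(T)$ with $|T|\ge D$ carries no information. For $|T|<D$, strengthen the oracle so that it reveals $h_i$ if $h_i\in T$. Otherwise the call *excludes* the elements of $T$ for objective $i$. Given the history, an unrevealed needle is uniform on the elements not excluded for it.

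Call an objective *open* if its needle is unrevealed and at most $n/2$ elements are excluded for it. A call to an open objective reveals its needle with probability at most $2D/n$. Also, at most $2DQ_0/n$ objectives can have more than $n/2$ exclusions. The expected number of objectives that are not open is therefore at most $4DQ_0/n\le k/16$.

So, with probability at least $15/16$, some objective is still open. In that case an output of size at most $\rho\ell$ contains its needle with conditional probability at most $2\rho\ell/n\le1/24$. By Proposition 2, the algorithm makes more than $Q_0-1$ calls with probability at least $1/2$. Its expected cost is $\Omega(\rho N)$.

**An adaptive adversary: row (d).** Take rank one, and put $t:=\lceil3\ell/k\rceil$ and $c:=\lfloor kt/(3\ell)\rfloor\ge kt/(6\ell)$. The adversary builds the coverage functions
$$f_i(T):=|\{j\in[t]:T\cap A_{ij}\ne\emptyset\}|$$
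from initially empty sets $A_{ij}$. An element is *live* if it belongs to fewer than $c$ of these sets.

On a call $f_i(T)$, the adversary goes through $j\in[t]$. If $A_{ij}$ misses $T$ and $T$ has a live element, it inserts one such element into $A_{ij}$. It then answers according to the current sets. If some $A_{ij}$ still misses $T$, then $T$ has no live element. Later insertions of live elements therefore never change an earlier answer.

Suppose the algorithm outputs $S$, with $|S|\le\ell$, after fewer than $c(n-\ell)/t$ calls. Then more than $\ell$ elements are live. Insert one live element outside $S$ into all the sets $A_{ij}$. Now $\mathrm{OPT}=t$, whereas $\sum_if_i(S)\le c\ell\le kt/3$, so $S$ is not a solution. Hence at least $c(n-\ell)/t\ge kN/12$ calls are necessary.

## A Appendix

### A.1 Additional proofs

Let $X$ be a sum of independent $[0,1]$-valued variables. Markov's inequality, applied to $e^X$ and $e^{-X}$, gives
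$$\Pr[X\ge2\,\mathbb EX+\lambda]\le e^{-\lambda},\qquad\Pr[X\le\tfrac12\mathbb EX-\lambda]\le e^{-\lambda}.\tag{3}$$

Define $y_e:=1/(nx^0_e)$. This vector sets the accuracy with which each marginal is measured. The pair $(x^0,y)$ is the antiblocking factorization of Csiszár et al. (1990).

**Lemma 2.** *We have $y\cdot z\le1$ for all $z\in P$, and $x^0_e,y_e\in[1/n,1]$ for all $e$.*

*Proof.* The matroid is loopless, so $x^0>0$. First-order optimality gives $\sum_e(z_e-x^0_e)/x^0_e\le0$ for $z\in P$, which is the first claim. Taking $z=\mathbf 1_{\{e\}}$ gives $y_e\le1$. Together with $x^0_e\le1$ and $x^0_ey_e=1/n$, this gives the second claim. ∎

The first part of the next lemma is a matroid sampling argument in the style of Karger (1998).

**Lemma 3.** *Let $z\in L\cdot P$ for a positive integer $L$, let $Z=\mathrm{Sample}(z)$, and let $0<\beta<1$.*

1. *With probability at least $1-\beta$, $\nu(Z)\le2L+\lceil\ln(2n/\beta)\rceil$.*
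2. *For every monotone submodular $g$ and every set $R$, $\ \mathbb E\sum_ez_e\,g_{R\cup Z}(e)\le\mathbb E\,g_R(Z)$.*

*Proof.* Put $\lambda:=\lceil\ln(2n/\beta)\rceil$. There are at most $n^j$ flats of rank $j$. By (3), each of them contains more than $(2L+\lambda)j$ elements of $Z$ with probability at most $e^{-\lambda j}$. The total failure probability is at most $\sum_{j\ge1}(\beta/2)^j\le\beta$. By Edmonds (1965), $\nu(Z)\le t$ if and only if $|Z\cap F|\le t\cdot\mathrm{rank}(F)$ for all flats $F$. This proves part 1.

For part 2, sample the elements in a fixed order. By independence and submodularity, the expected increase of $g$ at element $e$ is at least $\min\{1,z_e\}\,\mathbb E\,g_{R\cup Z}(e)$. If $z_e\ge1$, then $g_{R\cup Z}(e)=0$, so the minimum may be replaced by $z_e$. Now sum over $e$. ∎

The next procedure is adaptive group testing.

**Lemma 4.** *Let $\phi$ be monotone submodular and $\theta>0$. A deterministic procedure $\mathrm{Search}(\phi,R,\theta)$ lists all $e$ with $\phi_R(e)\ge\theta y_e$, together with their marginals. Its number of calls is*
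$$O(\log n)\cdot\Big(1+\frac n\theta\sum_ex^0_e\,\phi_R(e)\Big).$$

*Proof.* Split $V$ into the $O(\log n)$ classes $V_j:=\{e:2^{-j}\le y_e<2^{1-j}\}$. Build a balanced binary tree of subsets on each class. Starting from the root, evaluate $\phi_R(X)$ at each visited node $X$, and visit its children only if $\phi_R(X)\ge\theta2^{-j}$. By monotonicity, every required element is reached.

The nodes at one depth are disjoint, and $\phi_R(X)\le\sum_{e\in X}\phi_R(e)$. So the number of them that pass the test is at most
$$\frac{2^j}\theta\sum_{e\in V_j}\phi_R(e)\le\frac{2n}\theta\sum_{e\in V_j}x^0_e\,\phi_R(e).$$
Summing over depths and classes gives the bound. ∎

**Lemma 5.** *In the setting of Algorithm 1, let $\beta:=1/(8\tau+4)$. Given $R$, one can compute $\hat g\ge0$ with $\tilde O\big(k+Ln\sum_ex^0_eg_R(e)\big)$ expected calls so that, with probability at least $1-\beta$, every $e$ satisfies*
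$$\hat g_e\le2g_R(e)+y_e/L\qquad\text{and}\qquad g_R(e)\le2\hat g_e+3y_e/L.\tag{4}$$

*Proof.* Write $a_{ie}:=(\phi_i)_R(e)$ and $\lambda:=\ln(2n/\beta)$. Say that the pair $(i,e)$ has *level* $j\ge0$ if $2^jy_e/L\le a_{ie}<2^{j+1}y_e/L$. Only levels $j\le\log_2(nL)$ occur.

Start with $\hat g=0$. Independently for each $i$ and each such $j$, with probability $\pi_j:=\min\{1,2^{j+1}\lambda/k\}$, run $\mathrm{Search}(\phi_i,R,2^j/L)$. After such a run, add $a_{ie}/(k\pi_j)$ to $\hat g_e$ for every pair $(i,e)$ of level $j$.

Pairs without a level have $a_{ie}<y_e/L$, so
$$g_R(e)-y_e/L\le\mathbb E\,\hat g_e\le g_R(e).$$
The terms of $\hat g_e$ are independent. Those with $\pi_j<1$ are at most $y_e/(L\lambda)$. The others are constants, which can be split into pieces of at most that size. Applying (3) to $L\lambda\hat g_e/y_e$, with a union bound over $e$, gives (4).

By Lemma 4, the expected cost of level $j$ is
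$$O(\log n)\sum_i\pi_j\Big(1+\frac{nL}{2^j}\sum_ex^0_ea_{ie}\Big)\le O(\log n)\Big(k+2\lambda Ln\sum_ex^0_eg_R(e)\Big).$$
Summing over the levels completes the proof. ∎

*Proof of Proposition 1.* Let $R_t,x^t,z^t$ be the values after round $t$, with $z^0:=bx^0$. Write $g^t_e:=g_{R_t}(e)$. These marginals are non-increasing in $t$. Part 2 of Lemma 3 gives
$$\mathbb E[x^0\cdot g^t]\le\mathbb E[x^0\cdot g^0]\le1/b.$$
This is the claimed expectation, and with Lemma 5 it gives the number of calls.

Let $Y:=\sum_{t=0}^\tau z^t\cdot g^t$. Apply part 2 of Lemma 3 conditionally in each round. The increases of $g$ telescope, so $\mathbb EY\le1$. Hence, with probability at least $1-\frac14-(2\tau+1)\beta=\frac12$, the following all hold:

- $Y\le4$;
- all $\tau$ estimates satisfy (4);
- all $\tau+1$ samples satisfy the bound in part 1 of Lemma 3.

Assume this event. Then $\nu(R)=O(b+\tau(\mu+\log n))$, and $\tau=O(\log^2n)$, which gives the first bound in (1). Moreover, $x^t\le z^0+\dots+z^t$, so $x^t\cdot g^t\le Y\le4$ for every $t$.

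Fix $I\in\mathcal I$ and consider round $t+1$, with $z=z^{t+1}$. Say that $e$ is *doubled* if $z_e=x^t_e$. Let $U$ be the set of elements of $I$ that are not doubled. For small $\alpha>0$, the vector $(1-\alpha)z+\alpha L\mathbf 1_U$ is feasible in the linear program of this round. Optimality of $z$, together with (4) and Lemma 2, gives
$$L\,\hat g(U)\le\hat g\cdot z\le2\,g^t\cdot x^t+y\cdot z/L\le9.$$
Using (4) again,
$$g^t(U)\le\frac{18}L+\frac3L=\frac1{2\mu}.\tag{5}$$

Suppose that $g^\tau(I)>1/\mu$. Then $g^t(I)>1/\mu$ for all $t$. By (5), the elements doubled in round $t+1$ carry at least half of $g^t(I)$.

When $e$ is doubled for the $H$-th time, $z_e\ge2^{H-1}/n\ge1$. So $e$ enters $R$, and its marginal is zero from then on. Let $c^t_e$ be $H$ minus the number of doublings of $e$ in the first $t$ rounds, and put $\Psi_t:=\sum_{e\in I}c^t_eg^t_e$. Since $g^t_e>0$ implies $c^t_e\ge1$, we have $g^t(I)\le\Psi_t\le Hg^t(I)$, and
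$$\Psi_{t+1}\le\Psi_t-\tfrac12g^t(I)\le\Big(1-\frac1{2H}\Big)\Psi_t.$$
Therefore $g^\tau(I)\le Hn\,e^{-\tau/(2H)}\le1/\mu$, a contradiction. ∎

The steps that make no calls take polynomial time. The vector $x^0$ is the lexicographically optimal base of Fujishige (1980). The vector $z$ maximizes a linear function over a polymatroid, and $\nu(R)$ is computed by matroid partition.

### A.2 Proof of Theorem 1

The lower bounds were proved in Section 2. All four upper bounds use the same outer loop.

**Binary search.** A *test* of a guess $\gamma$ has two possible outcomes. It *accepts* by returning $S$ with $\nu(S)\le\ell$ and $\min_if_i(S)\ge(1-\epsilon/2)\gamma$. It *rejects* by claiming that $\mathrm{OPT}<\gamma$.

Use the guesses $(1+\epsilon/2)^j$, from $1$ up to the first one above $2W$, which cannot be accepted. If the guess $1$ is accepted, binary search finds, in $O(\Lambda)$ tests, an accepted guess whose successor is rejected. Since $(1-\epsilon/2)/(1+\epsilon/2)\ge1-\epsilon$, the accepted set $S$ is a solution whenever that rejection is correct. If the rejection is proved by a list of calls, then this list and the $k$ values $f_i(S)$ form a certificate.

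If the guess $1$ is rejected, output $\emptyset$. Our rejections depend only on the numbers $\min\{1,f_i(T)/\gamma\}$ for the calls made. As the answers lie in $\{0\}\cup[1,W]$, these numbers are the same for all $\gamma\in(0,1]$. Calls that prove this rejection therefore prove $\mathrm{OPT}=0$.

**Phases.** A test starts from $S=\emptyset$. Let $d_i:=\max\{0,\gamma-f_i(S)\}$, and call $i$ *active* if $d_i>\epsilon\gamma/2$. If no objective is active, accept. For $d_i>0$, define the monotone submodular function
$$\phi_i(T):=\min\Big\{1,\frac{f_i(S\cup T)-f_i(S)}{d_i}\Big\}.$$
By monotonicity,
$$\mathrm{OPT}\ge\gamma\quad\Longrightarrow\quad\text{some }I\in\mathcal I\text{ has }\phi_i(I)=1\text{ for all }i\text{ with }d_i>0.\tag{6}$$
Let $g$ be the average of $\phi_i$ over the $k'$ active objectives. A *phase* either rejects, or adds to $S$ a set $R$ with $g(R)\ge1/4$ and $\nu(R)=O(b\log^3n)$.

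To count the phases, consider the potential
$$\sum_{i\text{ active}}\Big(1+\ln\frac{2d_i}{\epsilon\gamma}\Big).$$
It lies between $k'$ and $k'(1+\ln(2/\epsilon))$. Adding $R$ multiplies $d_i$ by $1-\phi_i(R)$. The term of $i$ therefore drops by at least $\phi_i(R)$, whether or not $i$ stays active. So the potential drops by at least $k'/4$, which is an $\Omega(1/\log(1/\epsilon))$ fraction of its value.

It follows that there are $O(\log^2(k/\epsilon))$ phases, and that $\nu(S)\le b\ell_0$ for a suitable $\ell_0$ as in the theorem. Set $b:=\lfloor\ell/\ell_0\rfloor$, so that $n/b=\tilde O(N)$. It remains to implement one phase in each of the four models.

**Row (a).** Run Algorithm 1 on the active functions, with $\mu=2$, up to $O(\Lambda)$ times. Use the first output that meets the violation bound in (1) and has $g(R)\ge1/4$. Reject if there is none.

If $\mathrm{OPT}\ge\gamma$, then (6) and (1) give
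$$1\le g(R)+\sum_{e\in I}g_R(e)\le g(R)+\tfrac12.$$
Each run therefore succeeds with probability at least $1/2$, and the total probability of a false rejection is at most $1/6$. The expected cost is $\tilde O(k+N)$. Stopping at six times this bound adds at most $1/6$ to the failure probability.

**Rows (b) and (c).** Repeat the following trial until the phase ends.

1. Run Algorithm 1 on the active functions. Discard the trial if $\nu(R)$ exceeds the bound in (1).
2. If $g(R)\ge1/4$, add $R$ to $S$ and end the phase.
3. Draw a list $J$ of $m$ active objectives, as specified below. For each $i\in J$, run $\mathrm{Search}(\phi_i,R,1/4)$. With $a_{ie}:=(\phi_i)_R(e)$, this determines $u_{ie}:=\max\{a_{ie},y_e/4\}$ for every $e$.
4. Reject if
$$\sum_{i\in J}\phi_i(R)+\max_{I\in\mathcal I}\sum_{e\in I}\sum_{i\in J}u_{ie}<m.\tag{7}$$

Consider any instance that agrees with the calls of step 3 and with the values $f_i(S)$ and $f_i(S\cup R)$ for $i\in J$. Search is deterministic, so this instance has the same numbers $u_{ie}$. It also satisfies $\phi_i(I)\le\phi_i(R)+\sum_{e\in I}u_{ie}$. By (6), these calls and (7) therefore prove $\mathrm{OPT}<\gamma$.

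We give two ways to choose $\mu$ and $J$ so that, when (1) holds,
$$\sum_{e\in I}\sum_{i\in J}a_{ie}\le m/4\qquad\text{for all }I\in\mathcal I.\tag{8}$$

*Option 1.* For an integer $1\le\sigma\le b$, take $\mu=4\sigma$. Let $J$ be a uniformly random subset of $m=\lceil k'/\sigma\rceil$ active objectives. The left side of (8) is at most $k'\sum_{e\in I}g_R(e)\le k'/\mu\le m/4$.

*Option 2.* Take $\mu=16$ and $r':=\min\{r,n/b\}$. Let $J$ consist of $m=\lceil8r'\ln(4n)\rceil$ independent uniform draws. By (3), with probability at least $3/4$,
$$\sum_{i\in J}a_{ie}\le2m\,g_R(e)+\ln(4n)\qquad\text{for all }e.$$
Elements of $R$ have $a_{ie}=0$. Elements outside $R$ have $bx^0_e<1$, and thus $y_e>b/n$. Lemma 2 then gives $|I\setminus R|\le r'$. So the left side of (8) is at most $2m/16+r'\ln(4n)\le m/4$.

Suppose that (1) holds and $g(R)<1/4$. By Markov's inequality, $\sum_{i\in J}\phi_i(R)<m/2$ with probability at least $1/2$. Together with (8), $u_{ie}\le a_{ie}+y_e/4$ and $y(I)\le1$, this implies (7). Hence each trial ends the phase with probability at least $1/8$.

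Each member of $J$ is uniform and independent of $R$. By Lemma 4 and Proposition 1, step 3 costs $\tilde O(mN)$ calls in expectation. The trials are independent, so a phase costs
$$\tilde O\big(k+(\mu+m)N\big)$$
calls in expectation.

Option 2 has $\mu+m=\tilde O(\bar r)$. Option 1 with $\sigma=\min\{b,\lceil\sqrt k\,\rceil\}$ has $\mu+m=\tilde O(\sqrt k+k/\ell)$. The better of the two proves row (c).

For row (b), the calls made inside Algorithm 1 can be left out of the certificate. The remaining list has expected length $\tilde O(k+mN)$, so a certificate of this length exists. Option 2, and Option 1 with $\sigma=b$, give the two terms of the minimum.

**Row (d).** We run the threshold method of Badanidiyuru and Vondrák (2014) on blocks. Start with $R=\emptyset$ and put $p:=\lceil\log_2(4n)\rceil$. For each $w=1,\frac12,\dots,2^{-p}$, make one pass over $V$ with $9b$ new empty bins.

Place each element tentatively in any bin that remains independent. If there is no such bin, the element is *blocked*. Whenever the tentative elements form a block $B$ of size $b$, evaluate $g_R(B)$. If $g_R(B)\ge w$, add $B$ to $R$ and make its placement permanent. Otherwise remove $B$ from the bins. At the end of the pass, add the remaining tentative elements to $R$.

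This procedure costs $O(k(n/b)\log n)$ calls and gives $\nu(R)\le9b(p+1)$.

Let $t_w$ be the number of permanent blocks in pass $w$, so that $\sum_ww\,t_w\le1$. An element whose final marginal is at least $w$ was blocked in that pass, since otherwise it lies in $R$ or in a removed block. When it was blocked, fewer than $b$ bins held tentative elements. It is therefore spanned by the permanent contents of each of at least $8b$ bins.

The permanent contents have total size $bt_w$, and a set of size $j$ spans at most $j$ elements of an independent set $I$. By double counting, $I$ has at most $t_w/8$ elements with final marginal at least $w$. Consequently,
$$\sum_{e\in I}g_R(e)\le n2^{-p}+\sum_w2w\cdot\frac{t_w}8\le\frac12.$$
If $g(R)\ge1/4$, add $R$ to $S$. Otherwise reject, which is correct by (6). ∎

### A.3 Proof of Theorem 2

We use the following known result (Badanidiyuru and Vondrák, 2014; see Corollary 1 of Pokutta et al., 2018, for matroids). For every $\eta>0$, the threshold greedy algorithm deterministically finds a $(\frac12-\eta)$-approximate maximizer of a non-negative monotone submodular function over a matroid. It uses $O(\frac n\eta\log\frac n\eta)$ evaluations.

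Keep the binary search and the notation $d_i,\phi_i$ of Section A.2. Let $\Delta:=\sum_id_i$, and accept when $\Delta\le\epsilon\gamma/2$. Otherwise put $g:=\sum_{i:\,d_i>0}(d_i/\Delta)\phi_i$. Draw
$$m:=\big\lceil32\delta^{-2}\big(r\ln(n+1)+1\big)\big\rceil$$
indices independently, with probabilities $d_i/\Delta$. Let $\tilde g$ be the average of the corresponding functions $\phi_i$. Run threshold greedy on $\tilde g$ with $\eta=\delta/8$, and let $B\in\mathcal I$ be its output.

- If $\tilde g(B)<\frac12-\frac\delta8$, reject. Threshold greedy is deterministic, so every instance with the same answers has $\max_{I\in\mathcal I}\tilde g(I)<1$. By (6), the calls prove $\mathrm{OPT}<\gamma$.
- Otherwise compute $g(B)$. If $g(B)\ge\frac12-\frac\delta4$, add $B$ to $S$. If not, draw a new sample.

There are at most $(n+1)^r$ independent sets. By Hoeffding's inequality, the probability that one of them has $\tilde g(I)>g(I)+\delta/8$ is at most $(n+1)^re^{-m\delta^2/32}\le1/e$. So $O(1)$ samples per addition suffice in expectation.

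Each addition multiplies $\Delta$ by
$$1-g(B)\le\frac12+\frac\delta4\le\frac1{2-\delta}.$$
Initially $\Delta\le k\gamma$, so the test ends after at most $\ell_\delta$ additions. One evaluation of $\tilde g$ takes at most $\min\{k,m\}$ calls. The expected total is therefore $\tilde O(k+n\min\{k,r\})$.

For $\ell_\delta\le\ell<\ell_0$, this bound agrees with rows (b) and (c) up to factors polynomial in $\Lambda$. Taking $\tilde g=g$ removes the randomness and gives $\tilde O(nk)$ calls, which is row (d) in that range. ∎
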